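# Identifying causal fairness despite unobserved confounding: A theory for many mediators

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden confounders make the causal fairness of a predictor unidentifiable. The usual response is to posit a confounding strength $\Gamma$, bound each fairness effect, and train against the worst case. These bounds do not shrink with more data, and the worst case can cost almost all accuracy. We show that this changes when a predictor draws on many mediators whose causal graph is sparse, even if the graph is unknown. First, any two causal models that fit the data and the sensitivity model differ only by conditioning on $O(\log\Gamma)$ mediators on average. Hence the direct, indirect and spurious effects are asymptotically point identified whenever no small set of mediators has leverage over the prediction. For non-degenerate discrete mediators, this condition is also necessary. Second, for discrete mediators, we construct fairness certificates that use no sensitivity parameter and are valid at every confounding strength. Under weak dependence and bounded confounding, training against them asymptotically matches the accuracy of every truly fair low-leverage predictor. Third, their width attains the minimax rate $\log\Gamma\cdot(\text{leverage}+1/\sqrt{\log n})$.

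## 1 Introduction

Causal fairness asks through which paths a sensitive attribute reaches a prediction (Zhang & Bareinboim, 2018; Plečko & Bareinboim, 2024). A lender may be allowed to use features that are merely associated with immigration status, but not differences that the status itself causes. Hidden confounders blur this distinction.

Schröder et al. (2024) addressed the problem through sensitivity analysis. They bound path-specific effects under a chosen confounding strength $\Gamma$ and constrain a neural network by these bounds. Two obstacles remain. The guarantee depends on a number $\Gamma$ that the user rarely knows. Moreover, even the correct $\Gamma$ can force a perfectly fair and accurate predictor to be replaced by a nearly constant one (Section 6).

Both obstacles look inevitable when the mediator is a single node. A credit score, however, may aggregate hundreds of features, each with a few causal neighbours and its own hidden link to the sensitive attribute. With $d$ such features, bounded confounding can shift every feature by order $d^{-1/2}$. This biases the fairness effects by a constant. Our main observation is that *this bias can be recovered from the data*. What cannot be recovered is confined to a number of features that does not grow with $d$.

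**This paper:** We establish three results.

1. We *characterize when causal fairness is asymptotically identified* under bounded confounding and an unknown sparse graph (Theorem 1). The upper bound allows arbitrary predictors and continuous mediators, with no parametric model, instrument or proxy.
2. We *remove the sensitivity parameter* from auditing and training (Theorem 2 and Corollary 1). Validity needs no restriction on the confounding strength, and the width adapts to the strength actually present.
3. We *prove matching lower bounds* (Theorem 3). They also show that the tail and sparsity conditions cannot be dropped.

## 2 Related work

**Fairness under hidden confounding:** Kilbertus et al. (2019) study counterfactual fairness in additive noise models, and Wu et al. (2019) bound unidentified path-specific effects. We follow the setting of Schröder et al. (2024). It builds on Frauen et al. (2023), where each of several mediators shares its own confounder with the treatment.

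**Sensitivity models:** Dorn & Guo (2023) give sharp bounds in the marginal sensitivity model of Tan (2006). Ding & VanderWeele (2016) and Ohnishi & Li (2026) treat mediator–outcome confounding. These bounds do not exploit sparsity among many mediators.

**Identification from tails:** Our argument belongs to the tradition of identification at infinity (Chamberlain, 1986). Cai et al. (2025) characterize exact identification under overlap: candidate laws with different means must have a density ratio that leaves a given interval. Our model class fails this condition in every finite dimension, since it is closed under small reweightings of one mediator.

The closest statistical result is by Ma et al. (2024). Under bounded selection bias, they estimate a Gaussian mean at rate $1/\sqrt{\log n}$, whereas their nonparametric classes have a non-vanishing error. Ma et al. (2026) study adaptive confidence intervals in such models. We obtain the logarithmic rate for nonlinear functionals of unknown graphical models.

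**Many variables:** Zhou et al. (2024) identify effects from parallel outcomes with a shared confounder, which is a different structure from ours. D'Amour et al. (2021) observe that bounded likelihood ratios are very restrictive in high dimension. We apply this observation to two competing *interventional* laws.

**Research gap:** We know of no earlier result showing that sensitivity bounds collapse over a nonparametric class of sparse causal models, or that fairness can then be certified without $\Gamma$ at vanishing cost.

## 3 Setup

**Notation:** We write $[d]=\{1,\dots,d\}$, $m_S=(m_i)_{i\in S}$, $\bar a=1-a$ and $Q[\varphi]=\int\varphi\,dQ$. Constants $C$ may change between lines. They never depend on $d$, the sample size, the predictor or the confounding strength.

**Setting:** We observe a sensitive attribute $A\in\{0,1\}$, covariates $Z$ in a finite set $\mathcal Z$, mediators $M=(M_1,\dots,M_d)$ in standard Borel spaces, and a label $Y$. Their law is $P$, with $P(A=a,Z=z)\ge p>0$ for all $a,z$. The attribute does not affect $Z$. A structural causal model (SCM) determines potential mediators $M(0),M(1)$, with $M=M(A)$. The mechanism of $Y$ is unrestricted. A predictor is a measurable function $f(a,z,m)\in[0,1]$, and $f_{a,z}=f(a,z,\cdot)$.

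**Path-specific causal fairness:** Let $\mu(a,b\mid c)=\mathbb E[f(a,Z,M(b))\mid A=c]$. The direct, indirect and spurious effects on the prediction (Zhang & Bareinboim, 2018) are

$$
\begin{aligned}
\mathrm{DE}_a(c)&=\mu(\bar a,a\mid c)-\mu(a,a\mid c),\\
\mathrm{IE}_a(c)&=\mu(a,\bar a\mid c)-\mu(a,a\mid c),\\
\mathrm{SE}_a&=\mu(a,a\mid\bar a)-\mu(a,a\mid a).
\end{aligned}\tag{1}
$$

We write $\mathrm{CF}_{\mathcal C}(f)$ for any of them in the SCM $\mathcal C$.

**Unnesting:** As in Schröder et al. (2024), we reduce these effects to interventional quantities. Let $Q_{b,z}$ be the law of $M(b)$ given $Z=z$. By consistency,

$$
\mu(a,b\mid b)=\mathbb E[f(a,Z,M)\mid A=b],\qquad
\mu(a,b\mid\bar b)=\frac{\sum_zP(z)\,Q_{b,z}[f_{a,z}]-\mathbb E[f(a,Z,M)\mathbf 1_{A=b}]}{P(A=\bar b)}.\tag{2}
$$

The data constrain $Q_{a,z}$ through the latent propensity $\pi_{a,z}(m)=\mathbb P(A=a\mid Z=z,M(a)=m)$:

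$$
P(A=a,M\in E\mid Z=z)=\int_E\pi_{a,z}\,dQ_{a,z}\le Q_{a,z}(E).\tag{3}
$$

**Aim:** We ask how precisely the data determine (1), and what it costs to guarantee that these effects are small.

## 4 Identification of causal fairness with many mediators

We proceed in two steps. ① We show that a small local reweighting amounts to conditioning on a few mediators. ② We show that any two compatible models are related by such a reweighting.

### 4.1 Setting: Sparse marginal sensitivity model

Let $P_{a,z}$ be the law of $M$ given $A=a,Z=z$. Let $R_{a,z}$ be the law of $M(a)$ given $A=\bar a,Z=z$. Then

$$Q_{a,z}=P(a\mid z)\,P_{a,z}+P(\bar a\mid z)\,R_{a,z}.\tag{4}$$

**Definition 1** (Marginal sensitivity model; Tan, 2006). An SCM has *confounding strength at most* $\Gamma$ if $\Gamma^{-1}\le dR_{a,z}/dP_{a,z}\le\Gamma$ for all $a,z$.

This holds whenever the hidden confounders of $A$ and $M$ jointly change the odds of $A$ by a factor of at most $\Gamma$. Thus $\Gamma$ corresponds to the parameter $\Gamma_M$ of Schröder et al. (2024) for the vector $M$. Bayes' rule gives $\pi_{a,z}\ge p/\Gamma$.

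**Definition 2** (Sparsity). Fix a product $\nu$ of $\sigma$-finite measures, using counting measure for discrete mediators. A law is *$k$-sparse* if its $\nu$-density is $\exp\sum_K\phi_K(m_K)$, where the $\phi_K$ are real-valued and $K$ ranges over the cliques of a graph on $[d]$ with maximum degree at most $k$. An SCM is $k$-sparse if every $Q_{a,z}$ is. We denote by $\mathcal K(\Gamma)$ the $k$-sparse SCMs that induce $P$ and have confounding strength at most $\Gamma$.

For example, let $M_i=F_i(A,Z,M_{\mathrm{pa}(i)},U_i)$ with positive interventional densities. Let the $U_i$ be independent of each other and of $Z$, and let $A$ depend on all of them. This SCM is $k$-sparse if every Markov blanket in the mediator graph has at most $k$ elements. Neither the graph nor the mechanisms need to be known. The *observed* laws $P_{a,z}$ are usually not sparse, because $A$ is a collider.

**Definition 3** (Leverage). For a law $Q$ and a bounded function $\varphi$, let

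$$
\mathrm{Lev}_Q(\varphi)=\max_{\emptyset\ne S\subseteq[d]}\frac{\big\|Q[\varphi\mid M_S]-Q[\varphi]\big\|_{L^\infty(Q)}}{|S|},\qquad
\mathrm{Lev}_{\mathcal C}(f)=\max_{a,b,z}\mathrm{Lev}_{Q_{b,z}}(f_{a,z}).
$$

Leverage is the largest change in the expected prediction per revealed mediator. For independent mediators, it is at most the largest change in $f$ caused by altering one input. A network $\psi(Wm)$ with inputs in $[0,1]$ and 1-Lipschitz $\psi$ then has leverage at most the largest column norm of $W$. A majority vote over $d$ independent fair bits has leverage $O(d^{-1/2})$, although its variance is constant.

### 4.2 Local reweighting as conditioning (Step 1)

We call $Q'$ a *$t$-pinning* of $Q$ if there is a random pair $(S,x_S)$ with

$$Q'=\mathbb E\big[Q(\cdot\mid M_S=x_S)\big]\qquad\text{and}\qquad\mathbb E|S|\le t.$$

Given $S$, we require the law of $x_S$ to be absolutely continuous with respect to that of $M_S$ under $Q$. It follows that $|Q'[\varphi]-Q[\varphi]|\le t\,\mathrm{Lev}_Q(\varphi)$.

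**Lemma 1.** *Let $dQ'/dQ\propto\exp\sum_jh_j$ for a finite sum, where $0\le h_j\le w_j$ and $h_j$ depends only on the coordinates in $N_j$. Then $Q'$ is a $\big(\sum_j|N_j|w_j\big)$-pinning of $Q$.*

*Proof.* We use the auxiliary-variable construction of Edwards & Sokal (1988). See Supplement A.1. ∎

### 4.3 Collapse of the fairness bounds (Step 2)

**Lemma 2.** *Let $Q,Q'$ be $k$-sparse, possibly with different graphs. If $\log(dQ'/dQ)$ lies almost everywhere in an interval of length $L$, then $Q'$ is a $2(2k+1)^3L$-pinning of $Q$.*

The reason is that separated local changes can all be extreme at once. A bounded likelihood ratio therefore limits the *sum* of their sizes. The confounding bias is limited only through a sum of *squares*, because $P_{a,z}$ need not be sparse.

**Theorem 1** (Identification of path-specific causal fairness). *Let $\Gamma<\infty$ and $\mathcal C\in\mathcal K(\Gamma)$.*

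*(a) For every $\mathcal C'\in\mathcal K(\Gamma)$, each $Q'_{a,z}$ is an $8(2k+1)^3\log\Gamma$-pinning of $Q_{a,z}$. For every predictor and every effect in (1),*

$$
|\mathrm{CF}_{\mathcal C'}(f)-\mathrm{CF}_{\mathcal C}(f)|\le\frac{16(2k+1)^3}{p}\,\log\Gamma\cdot\mathrm{Lev}_{\mathcal C}(f).\tag{5}
$$

*(b) Suppose that the mediators are discrete, that $\mathcal C\in\mathcal K(\Gamma_0)$ for some $\Gamma_0<\Gamma$, and that $Q_{a,z}(m_i\mid m_{[d]\setminus i})\ge\beta>0$ for all $a,z,i,m$. If $\mathrm{Lev}_{\mathcal C}(f)\ge\varepsilon>0$, then some $\mathcal C'\in\mathcal K(\Gamma)$ changes an indirect effect by at least $c_0$. Here $c_0>0$ depends only on $\varepsilon,\beta,p,\Gamma_0,\Gamma$.*

*Proof.* Lemma 2 and the theorem are proved in Supplement A.2. ∎

Consider a sequence of problems satisfying (b), with $k,\beta,p,\Gamma_0,\Gamma$ fixed. The theorem says that **all identified sets shrink to points if and only if the leverage tends to zero**. At leverage $O(d^{-1/2})$, the bound (5) vanishes even for $\Gamma=\exp(o(\sqrt d))$.

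**Remark 1.** Hubs are allowed. If the degree bound holds only after deleting $j$ vertices from each graph, the pinning size grows by at most $2j$. Condition on the deleted vertices first, and apply Lemma 2 to the conditional laws.

## 5 Building a fair prediction model without a sensitivity parameter

Theorem 1 uses $\Gamma$, and its proof uses events too rare to appear in a sample. We now remove both dependencies. In this section, each mediator takes at most $s$ values. We observe $n$ independent samples with empirical law $P_n$, and we fix a class $\mathcal F$ of predictors and a level $\alpha\in(0,1)$.

**Bound computation:** We impose only inequality (3), which holds under arbitrary confounding. Following Yatracos (1985), we test it on likelihood-ratio sets. Let $\mathcal E$ consist of all sets $\{m:Q(m)>\lambda Q'(m)\}$ with $Q,Q'$ $k$-sparse and $\lambda\ge0$. Put

$$
\delta_n^2=\frac8n\Big(2kd\log(d+1)+2ds^{k+1}\log(2n+1)+\log\frac{16|\mathcal Z|}{\alpha}\Big),
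$$

and assume $\delta_n\le p/2$. Let $\widehat{\mathcal Q}$ be the set of families $(Q'_{a,z})$ of $k$-sparse laws satisfying

$$
P_n(A=a,Z=z,M\in E)\le P_n(Z=z)\,Q'_{a,z}(E)+3\delta_n\quad\text{for all }a,z\text{ and }E\in\mathcal E.\tag{6}
$$

Let $u_n$ be a bound on $|(P_n-P)[f(a,Z,M)\mathbf 1_{A=b}]|$ that holds for all $f\in\mathcal F$ and all $a,b$ with probability at least $1-\alpha/2$. For finite $\mathcal F$, Hoeffding's inequality allows $u_n^2=\log(16|\mathcal F|/\alpha)/(2n)$.

To obtain the *certificate* $\widehat I_{\mathrm{CF}}(f)$, evaluate (1)–(2) with $P_n$ in place of $P$ and take the infimum and supremum over $\widehat{\mathcal Q}$. Then extend this interval on both sides by $\epsilon_n=12(\delta_n+u_n)/p$.

**Weak dependence:** Let $\omega_i(h)$ be the largest change in a function $h$ caused by altering coordinate $i$. A $k$-sparse law $Q$ is *regular*, with constants $\beta,\kappa>0$, if:

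- **(R1)** $Q(m_i\mid m_{[d]\setminus i})\ge\beta$ for all $i,m$.
- **(R2)** Every conditional law $Q^x=Q(\cdot\mid M_S=x_S)$, including $Q$ itself, satisfies $\log Q^x[e^{h-Q^x[h]}]\le\kappa\sum_i\omega_i(h)^2$ for all $h$.

Condition (R2) is McDiarmid's inequality. It holds with $\kappa=1/8$ for independent mediators. It also holds if the row and column sums of the Dobrushin matrix are at most a constant below one (Külske, 2003). We need regularity only for the true laws, and only to bound the width.

We measure the confounding actually present by the tail of the latent propensity,

$$\tau(L)=\max_{a,z}Q_{a,z}\big(\pi_{a,z}<e^{-L}\big).$$

**Theorem 2** (Adaptive certificates). *Let the true SCM $\mathcal C$ be $k$-sparse, with arbitrary confounding strength. With probability at least $1-\alpha$, the following hold for all $f\in\mathcal F$ and all effects in (1).*

*(a) $\mathrm{CF}_{\mathcal C}(f)\in\widehat I_{\mathrm{CF}}(f)$.*

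*(b) If the laws $Q_{a,z}$ are regular, then for every $L\ge1$ with $\tau(L)+\delta_n<1$, the length of $\widehat I_{\mathrm{CF}}(f)$ is at most*

$$
w_n(f)=CL\left(\mathrm{Lev}_{\mathcal C}(f)+\frac1{\sqrt{\log\frac1{\tau(L)+\delta_n}}}\right)+2\epsilon_n,\qquad C=C(k,\beta,\kappa,p).\tag{7}
$$

*Proof.* We split the log-likelihood ratio between the truth and a candidate into two parts. One acts by pinning $O(L)$ mediators. The other must be small in total variation, or it would create a detectable violation of (6). Details are in Supplements A.3 and A.4. ∎

If the true confounding strength is at most $\Gamma$, then $\tau(1+\log(\Gamma/p))=0$. For one predictor, fixed $\alpha$, $\Gamma\ge2$ and $n\ge d^2$, the width is therefore

$$O\Big(\log\Gamma\cdot\big(\mathrm{Lev}_{\mathcal C}(f)+1/\sqrt{\log n}\big)\Big).\tag{8}$$

The procedure does not know $\Gamma$.

**Remark 2.** Bounded confounding is more than we need. The tail term in (7) can be made to vanish as $\delta_n\to0$ whenever $L^{-2}\log(1/\tau(L))\to\infty$ as $L\to\infty$, uniformly in $d$. It thus suffices that the log-propensity has a lower tail lighter than every Gaussian.

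**Objective:** Let the loss be convex in the prediction and take values in $[0,1]$. Denote its risk by $\mathcal R$ and its empirical risk by $\mathcal R_n$. For a tolerance $\gamma>0$, let $\hat f$ be a solution of

$$
\min_{f\in\mathcal F}\mathcal R_n(f)\quad\text{subject to}\quad\widehat I_{\mathrm{CF}}(f)\subseteq[-\gamma,\gamma]\ \text{ for every effect to be controlled}.\tag{9}
$$

We assume that there is a constant predictor $f_0$ with $\lambda f+(1-\lambda)f_0\in\mathcal F$ for all $f\in\mathcal F$ and $\lambda\in[0,1]$.

**Corollary 1** (Cost of robustness). *On the event of Theorem 2, the controlled effects of $\hat f$ in the true SCM lie in $[-\gamma,\gamma]$. Under the conditions of part (b), let $f^*\in\mathcal F$ be any predictor whose true controlled effects lie in $[-\gamma,\gamma]$, with $w_n(f^*)\le\gamma$. Then (9) is feasible, and*

$$\mathcal R(\hat f)\le\mathcal R(f^*)+\frac{w_n(f^*)}{\gamma}+2\sup_{f\in\mathcal F}|\mathcal R_n(f)-\mathcal R(f)|.$$

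*Proof.* The first claim is Theorem 2(a). Put $w=w_n(f^*)$, $\lambda=1-w/\gamma$ and $f_\lambda=\lambda f^*+(1-\lambda)f_0$. The effects are linear in $f$ and vanish on constants, so the controlled effects of $f_\lambda$ are at most $\gamma-w$ in absolute value. Its leverage is at most that of $f^*$, so its certificates have length at most $w$. They contain the true effects, and hence $f_\lambda$ is feasible. Convexity gives $\mathcal R(f_\lambda)\le\mathcal R(f^*)+w/\gamma$. Finally, $\mathcal R_n(\hat f)\le\mathcal R_n(f_\lambda)$. ∎

## 6 Examples and optimality

### 6.1 Examples

In both examples, $Z$ is constant, $d$ is odd, and $M(0)=M(1)=U$ is uniform on $\{-1,1\}^d$. Let $\mathrm{Maj}_r(m)=\mathbf 1\{m_1+\dots+m_r>0\}$.

**Constant bias, vanishing ambiguity:** Let $\mathbb P(A=1\mid U)=(1+\mathrm{Maj}_d(U))/3$, so that $\Gamma=2$, and let $f=\mathrm{Maj}_d$. Then $P_0[f]=1/3$ and $P_1[f]=2/3$. Definition 1 alone allows exactly the values $R_1[f]\in[1/3,5/6]$. Since $\mathrm{IE}_1(0)=P_0[f]-R_1[f]$, we obtain:

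| Analysis | $\mathrm{IE}_1(0)$ |
|---|---|
| True value | $0$ |
| Assuming no confounding | $-1/3$ |
| Sharp bounds with the correct $\Gamma$, without sparsity | $[-1/2,\,0]$ |
| Theorem 1, with any fixed $k$ and $\Gamma\ge2$ | $\pm O(d^{-1/2})$ |

**Cost of worst-case training:** Let $A$ be an independent fair coin and $Y=\mathrm{Maj}_d(M)$. The predictor $\mathrm{Maj}_d$ has zero error, and all its effects are zero.

Without sparsity, Definition 1 allows $dR_a/dP_a=1+(1-\Gamma^{-1})(f_a-P_a[f_a])$. This gives $|\mathrm{IE}_a(\bar a)|=(1-\Gamma^{-1})\mathrm{Var}(f_a)$. Worst-case training with any $\Gamma>1$ therefore forces $\mathrm{Var}(f_a)\le\gamma\Gamma/(\Gamma-1)$. For small $\gamma$, the squared error is then nearly that of a constant predictor, whatever $d$ and $n$ are.

In contrast, let $\mathcal F$ be the segment from $1/2$ to $\mathrm{Maj}_d$. For every fixed $\gamma>0$, Corollary 1 gives an error tending to zero as $d\to\infty$ with $n\ge d^2$.

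### 6.2 Lower bounds

Call an SCM *simple* if $Z$ is constant, both groups have probability at least $1/4$, and the mediators are binary and independent under each intervention, with all marginal probabilities at least $1/4$. Simple SCMs are $0$-sparse, and their interventional laws are regular.

**Theorem 3** (Optimality). *Let $r\le d$ be odd and $f=\mathrm{Maj}_r$. The following hold with universal constants $c_0,C>0$.*

*(a) For every $\Gamma>1$ and $n\ge1$, there are two simple SCMs with confounding strength at most $\Gamma$ and $\mathrm{Lev}(f)\le C/\sqrt r$ such that every estimator of $\mathrm{IE}_1(0)$ has error at least*

$$c_0\min\Big\{1,\ \log\Gamma\cdot\Big(\frac1{\sqrt r}+\frac1{\sqrt{\log 8n}}\Big)\Big\}$$

*with probability at least $2/5$ in one of them.*

*(b) For every $\varepsilon\in(0,1/4]$, there are two simple SCMs with the same observed law, $\mathrm{Lev}(f)\le C/\sqrt r$ and $\tau(L)\le\exp(-L^2/(250\varepsilon^2))$ for all $L\ge1$, whose indirect effects differ by at least $\varepsilon/4$.*

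*(c) Suppose that the mediators need only be independent given one shared hidden bit. For every $\Gamma>1$, there are two SCMs with the same observed law and confounding strength at most $\Gamma$ whose indirect effects differ by at least $(1-\Gamma^{-1})/16$. In one of them, $\mathrm{Lev}(f)\le C/\sqrt r$.*

*Proof.* See Supplement A.5. ∎

By (a), the rate (8), truncated at one, is minimax optimal for leverage bounds of order $d^{-1/2}$ or larger. This remains so against procedures that know $\Gamma$ and the graph. By (b), Gaussian tails are the threshold in Remark 2. By (c), low leverage alone is not enough.

## 7 Discussion

**Applicability:** Sparsity is a substantive assumption. It allows every mediator to be confounded with $A$, but it excludes a hidden factor that acts on all mediators at once. Such factors must be measured. Our results concern the fairness of a predictor, not that of the historical label. The finite-sample theory requires discrete mediators, and we do not claim that (6) can be solved in polynomial time. Convergence in $n$ is slow, and Theorem 3 shows that no method can improve it in the worst case.

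**Conclusion:** Confounding bias and non-identifiability are different quantities. With many sparsely connected mediators, the first can remain constant while the second vanishes. Whether fairness can be certified then depends on the leverage of the predictor, which its designer can control.

## Supplement A: Proofs

When comparing two $k$-sparse laws, $H$ denotes the union of their graphs. Its maximum degree is at most $\Delta=2k$. The set $N_i$ consists of $i$ and its neighbours in $H$. The log-likelihood ratio is a sum of functions of cliques of $H$.

### A.1 Proof of Lemma 1

Draw $M'\sim Q'$. Given $M'$, draw independent bits $B_j$ with success probabilities $1-e^{-h_j(M')}$. The joint law of $(M',B)$ is proportional to

$$Q(dm)\prod_{j:B_j=1}\big(e^{h_j(m)}-1\big).$$

Let $S=\bigcup_{j:B_j=1}N_j$. Given $B$, the density of $M'$ with respect to $Q$ depends only on $m_S$. Hence, given $B$ and $M'_S=x_S$, the law of $M'$ is $Q(\cdot\mid M_S=x_S)$. The display also gives the required absolute continuity. Finally, $\mathbb P(B_j=1)\le w_j$, so $\mathbb E|S|\le\sum_j|N_j|w_j$. ∎

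### A.2 Proofs of Lemma 2 and Theorem 1

**Lemma 2.** Replace the factors of $\nu$ by equivalent probability measures, and put $g=\log(dQ'/dQ)$. Draw $m,x$ independently from $\nu$. Let $D_i$ be the change in $g(m)$ when $m_i$ is replaced by $x_i$. It depends only on $(m_{N_i},x_i)$. Its law is symmetric, so $\omega_i:=\operatorname{ess\,sup}D_i=\operatorname{ess\,sup}|D_i|$.

Each vertex of $H$ has at most $\Delta^2$ other vertices within distance two. Greedy colouring thus partitions $[d]$ into at most $\Delta^2+1$ classes, within each of which the sets $N_i$ are disjoint.

For a class $V$, the variables $(D_i)_{i\in V}$ are independent. No clique contains two elements of $V$, so

$$\sum_{i\in V}D_i=g(x_V,m_{[d]\setminus V})-g(m)\le L\quad\text{almost surely}.$$

Essential suprema of independent variables add. Hence $\sum_{i\in V}\omega_i\le L$, and $\sum_{i=1}^d\omega_i\le(\Delta^2+1)L$.

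Now set $g_i(m)=g(m_{\le i},x_{>i})-g(m_{<i},x_{\ge i})$. By Fubini's theorem, we can fix $x$ such that $|g_i|\le\omega_i$ almost everywhere for all $i$. Each $g_i$ depends only on $m_{N_i}$, and $g=g(x)+\sum_ig_i$. Lemma 1 with $h_i=g_i+\omega_i\in[0,2\omega_i]$ gives a pinning of size at most $2(\Delta+1)(\Delta^2+1)L\le2(2k+1)^3L$. ∎

**Theorem 1(a).** By (4), both $Q_{a,z}$ and $Q'_{a,z}$ have densities in $[\Gamma^{-1},\Gamma]$ with respect to $P_{a,z}$. Thus $|\log(dQ'_{a,z}/dQ_{a,z})|\le2\log\Gamma$, and Lemma 2 applies with $L=4\log\Gamma$. By (1)–(2),

$$|\mathrm{CF}_{\mathcal C'}(f)-\mathrm{CF}_{\mathcal C}(f)|\le\frac2p\max_{a,b,z}\big|Q'_{b,z}[f_{a,z}]-Q_{b,z}[f_{a,z}]\big|.$$

This proves (5). ∎

**Theorem 1(b).** Choose $Q=Q_{b,z}$, $\varphi=f_{a,z}$ and $x_S$ such that $|Q[\varphi\mid x_S]-Q[\varphi]|\ge\varepsilon|S|$. Then $t=|S|\le1/\varepsilon$ and $Q(M_S=x_S)\ge\beta^t$. Put

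$$W_\zeta(m)=\prod_{i\in S}\big(1+\zeta\mathbf 1\{m_i=x_i\}\big),\qquad\psi(\zeta)=Q\big[(\varphi-Q[\varphi])W_\zeta\big].$$

The polynomial $\psi$ has degree $t$, and its leading coefficient has absolute value at least $\varepsilon\beta^t$.

Choose $\xi=\xi(p,\Gamma_0,\Gamma)>1$ such that, for all $q\in[p,1-p]$,

$$\xi\big(q+(1-q)\Gamma_0\big)\le q+(1-q)\Gamma,\qquad\xi^{-1}\big(q+(1-q)/\Gamma_0\big)\ge q+(1-q)/\Gamma.$$

Let $\zeta_0=\xi^{1/t}-1$. By Chebyshev's theorem, a monic polynomial of degree $t$ reaches absolute value at least $2(\zeta_0/4)^t$ on $[0,\zeta_0]$. Hence some $\zeta$ in this interval has $|\psi(\zeta)|\ge2(\zeta_0/4)^t\varepsilon\beta^t$.

The law $Q'\propto W_\zeta Q$ is $k$-sparse. It satisfies $\xi^{-1}\le Q'/Q\le\xi$ and $|Q'[\varphi]-Q[\varphi]|\ge|\psi(\zeta)|/\xi$. By the choice of $\xi$, the law $R'_{b,z}$ defined from $Q'$ through (4) satisfies Definition 1. Leave the other laws $R$ unchanged.

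To realize these laws, draw an independent exogenous triple $(A^z,M^z(0),M^z(1))$ for each stratum. Give $(A^z,M^z(A^z))$ its observed law, and draw the other potential mediator from the prescribed law $R$ given $A^z$. Set $A=A^Z$ and $M=M^Z(A)$, and draw $Y$ from its observed conditional law. This defines $\mathcal C'\in\mathcal K(\Gamma)$.

By (2), $\mu(a,b\mid\bar b)$ changes by at least $p|\psi(\zeta)|/\xi$. Up to sign, $\mathrm{IE}_a(\bar b)$ equals $\mu(a,b\mid\bar b)-\mu(a,\bar b\mid\bar b)$, and the last term is observed. Minimizing the resulting bound over $1\le t\le1/\varepsilon$ gives $c_0$. ∎

### A.3 A one-sided comparison from tail probabilities

**Lemma 3.** *Let $Q$ be regular and $Q'$ be $k$-sparse. Suppose that $Q(\log(Q/Q')>L)\le\eta$, where $L\ge1$ and $0<\eta<1$. Then, for every $\varphi$ with values in $[0,1]$,*

$$|Q'[\varphi]-Q[\varphi]|\le CL\Big(\mathrm{Lev}_Q(\varphi)+\frac1{\sqrt{\log(1/\eta)}}\Big),\qquad C=C(k,\beta,\kappa).$$

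*Proof.* Put $g=\log(Q/Q')$ and $\omega=(\omega_i(g))_{i\in[d]}$. For an integer $t\ge1$, we use the block norm of Montgomery-Smith (1990),

$$\|v\|_{(t)}=\max\sum_{j=1}^t\|v_{B_j}\|_2.$$

The maximum is over partitions of $[d]$ into $t$ possibly empty blocks. This norm is monotone in each $|v_i|$. Step 1 below adapts his tail argument.

*Step 1: independent sums.* Let $X_i$ be independent and centred, with range $v_i=\max X_i-\min X_i$. Suppose that each extreme value has probability at least $\beta$. For a block $B$, the sum $W=\sum_{i\in B}X_i$ has variance $\sigma^2\ge\beta\|v_B\|_2^2/2$. Since $|X_i|\le v_i$,

$$\mathbb EW^4\le3\sigma^4+\|v_B\|_2^2\,\sigma^2\le K\sigma^4,\qquad K=3+2/\beta.$$

Hölder's inequality gives $\mathbb EW_+=\frac12\mathbb E|W|\ge\sigma/(2\sqrt K)$. The Paley–Zygmund inequality for $W_+$ then gives

$$\mathbb P\big(W\ge\sigma/(4\sqrt K)\big)\ge\rho:=\frac1{16K}.$$

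This also holds when $\sigma=0$. Disjoint blocks are independent, so with $c_1=\sqrt{\beta/(32K)}$,

$$\mathbb P\Big(\sum_iX_i\ge c_1\|v\|_{(t)}\Big)\ge\rho^t.\tag{10}$$

*Step 2: a bound on $\|\omega\|_{(t)}$.* Colour $H$ properly with $\Delta+1$ colours. By the triangle inequality, some colour class $V$ satisfies $\|\omega\mathbf 1_V\|_{(t)}\ge\|\omega\|_{(t)}/(\Delta+1)$.

Condition on $y=M_{[d]\setminus V}$. Under $Q(\cdot\mid y)$, the coordinates in $V$ are independent, and each value has probability at least $\beta$. Moreover,

$$g=Q[g\mid y]+\sum_{i\in V}X_i,$$

where $X_i$ is a centred function of $M_i$ with range $v_i(y)\le\omega_i$. Set $v_i(y)=0$ for $i\notin V$.

For $i\in V$, the range $v_i(y)$ depends only on the neighbours of $i$. It equals $\omega_i$ for at least one of their configurations, and by (R1) that configuration has probability at least $\chi:=\beta^\Delta$. Jensen's inequality and monotonicity give $\mathbb E\|v(y)\|_{(t)}\ge\chi\|\omega\mathbf 1_V\|_{(t)}$. Since also $\|v(y)\|_{(t)}\le\|\omega\mathbf 1_V\|_{(t)}$,

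$$Q\Big(\|v(y)\|_{(t)}\ge\tfrac\chi2\|\omega\mathbf 1_V\|_{(t)}\Big)\ge\tfrac\chi2.$$

Next,

$$Q[g\mid y]=\log\frac{Q(y)}{Q'(y)}+\mathrm{KL}\big(Q(\cdot\mid y)\,\|\,Q'(\cdot\mid y)\big)\ge\log\frac{Q(y)}{Q'(y)}.$$

The set of $y$ with $Q(y)<\frac\chi4Q'(y)$ has $Q$-probability at most $\chi/4$. Combining these facts with (10) yields

$$Q\Big(g\ge\log\frac\chi4+\frac{c_1\chi}{2(\Delta+1)}\|\omega\|_{(t)}\Big)\ge\frac\chi4\rho^t.\tag{11}$$

If $\eta\ge\chi\rho/4$, the lemma holds for large $C$, because its left side is at most one. Otherwise, let $t\ge1$ be the largest integer with $\chi\rho^t/4>\eta$. Then $\log(1/\eta)\le Ct$. By hypothesis, the threshold in (11) cannot exceed $L$. As $L\ge1$, we conclude that $\|\omega\|_{(t)}\le CL$.

*Step 3: splitting the coordinates.* Relabel so that $\omega_1\ge\omega_2\ge\cdots$, padding with zeros, and let $T=[t]\cap[d]$. Partition the indices by residue modulo $t$. The $j$th block has norm at least $\omega_j$. Its squared norm is also at least $t^{-1}\sum_{i>t}\omega_i^2$, since

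$$\omega_{j+lt}^2\ge\frac1t\sum_{i=(l+1)t+1}^{(l+2)t}\omega_i^2\qquad(1\le j\le t,\ l\ge0).$$

Therefore,

$$\sum_{i\in T}\omega_i\le CL,\qquad\sum_{i\notin T}\omega_i^2\le\frac{CL^2}{t}.\tag{12}$$

*Step 4: comparing expectations.* Let $\tilde g$ be $g$ with the coordinates in $T$ frozen at arbitrary values, and let $\widetilde Q\propto e^{-\tilde g}Q$. Unfreezing one coordinate at a time gives $g-\tilde g=\sum_{i\in T}g_i$, where $|g_i|\le\omega_i$ and $g_i$ depends only on $m_{N_i}$. Hence

$$Q'\propto\widetilde Q\exp\sum_{i\in T}(\omega_i-g_i).$$

By Lemma 1 and (12), $Q'$ is a mixture of laws $\widetilde Q^x=\widetilde Q(\cdot\mid M_S=x_S)$ with $\mathbb E|S|\le CL$.

We have $\omega_i(\tilde g)\le\omega_i\mathbf 1_{i\notin T}$. For each $(S,x_S)$, condition (R2) and (12) therefore give

$$\mathrm{KL}(Q^x\,\|\,\widetilde Q^x)=\log Q^x\big[e^{-\tilde g+Q^x[\tilde g]}\big]\le CL^2/t.$$

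By Pinsker's inequality and Definition 3,

$$|\widetilde Q^x[\varphi]-Q[\varphi]|\le CL/\sqrt t+|S|\,\mathrm{Lev}_Q(\varphi).$$

Average over $(S,x_S)$ and use $\log(1/\eta)\le Ct$. ∎

### A.4 Proof of Theorem 2

**The good event.** There are at most $(d+1)^{kd}$ graphs on $[d]$ with maximum degree at most $k$. For a fixed pair of graphs, the sets in $\mathcal E$ are positivity sets of functions in a linear space of dimension at most $D=2ds^{k+1}$. This holds because every clique lies in a closed neighbourhood.

By Sauer's lemma, the events $\{A=a,Z=z,M\in E\}$ induce at most $\mathcal N=2|\mathcal Z|(d+1)^{2kd}(2n+1)^D$ subsets of any $2n$ points. The inequality of Vapnik & Chervonenkis (1971) states that

$$\mathbb P\big(\sup|P_n-P|>\delta\big)\le4\mathcal Ne^{-n\delta^2/8}\qquad(n\delta^2\ge2),$$

with the supremum taken over these events. At $\delta=\delta_n$, the right side equals $\alpha/2$. We work on the event where this supremum is at most $\delta_n$ and the bound $u_n$ holds. It has probability at least $1-\alpha$.

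Since $\mathcal E$ contains the whole space, $|P_n(z)-P(z)|\le2\delta_n$ and $|P_n(A=a)-P(A=a)|\le|\mathcal Z|\delta_n$. In particular, $P_n(A=a)\ge|\mathcal Z|p/2$.

**Coverage.** By (3), the true family satisfies (6). For this family, each quantity in (2) is a ratio with value in $[0,1]$. Replacing $P$ by $P_n$ changes its numerator by at most $2|\mathcal Z|\delta_n+u_n$ and its denominator by at most $|\mathcal Z|\delta_n$. The ratio thus changes by at most $(6\delta_n+2u_n)/p$, and each effect changes by at most $\epsilon_n$. This proves (a).

**Width.** Take a family in $\widehat{\mathcal Q}$, fix $a,z$, and write $Q=Q_{a,z}$ and $Q'=Q'_{a,z}$. By (6), $P(A=a,Z=z,M\in E)\le P(z)Q'(E)+6\delta_n$ for $E\in\mathcal E$. With (3) and $P(z)\ge2p$, this gives

$$e^{-L}\big(Q(E)-\tau(L)\big)\le Q'(E)+3\delta_n/p.$$

Choose $E=\{Q>2e^LQ'\}$, for which $Q'(E)\le e^{-L}Q(E)/2$. With $\ell=-\log(\tau(L)+\delta_n)$, we obtain

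$$Q(E)\le2\tau(L)+6e^L\delta_n/p\le(6/p)\,e^{L-\ell}.$$

If $\ell>2(L+\log(6/p))$, then $Q(E)\le e^{-\ell/2}$. Lemma 3, with $L+\log2$ in place of $L$, gives

$$|Q'[\varphi]-Q[\varphi]|\le CL\big(\mathrm{Lev}_Q(\varphi)+\ell^{-1/2}\big)$$

for all $[0,1]$-valued $\varphi$. Otherwise, $L/\sqrt\ell$ is bounded below by a positive constant depending on $p$, and the same inequality is trivial.

By (2), an empirical effect changes by at most $4/p$ times the largest such difference. Adding the margin $2\epsilon_n$ proves (7). ∎

### A.5 Proof of Theorem 3

**Construction.** Let $X(m)=m_1+\dots+m_r$ and $0<\theta\le1/(4\sqrt r)$. Define product laws $Q_\pm(m)\propto e^{\pm\theta X(m)}$ on $\{-1,1\}^d$. In the model $\mathcal C_\pm$, draw $M(1)\sim Q_\pm$, and draw $M(0)$ independently and uniformly. Given both, set $A=1$ with probability $\pi_\pm(M(1))$, where

$$\pi_\pm=\tfrac12\exp\big(-\min\{(\pm2\theta X)_+,\lambda\}\big),\qquad\lambda\in(0,\infty].$$

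Let $Y$ be constant. By the symmetry $m\mapsto-m$, the probability $q$ of $A=1$ is the same in both models. Since $Q_+/Q_-=e^{2\theta X}$,

$$\pi_\pm Q_\pm\ge\tfrac12\min(Q_+,Q_-),\quad\text{with equality on }\{2\theta|X|\le\lambda\}.\tag{13}$$

We have $\mathrm{KL}(Q_+\|Q_-)=2r\theta\tanh\theta\le1/8$. Pinsker's inequality gives $\mathrm{TV}(Q_+,Q_-)\le1/4$, so $3/8\le q\le1/2$. Both models are simple.

**Leverage.** Altering $t\le r/2$ of the first $r$ coordinates can change $f$ only if the sum of the other $r-t$ lies in $[-t,t]$. Under $Q_\pm$ or the uniform law, this has probability at most $Ct/\sqrt r$, because the binomial point masses are $O(r^{-1/2})$. For $t>r/2$, the ratio in Definition 3 is at most $2/r$. Thus $\mathrm{Lev}(f)\le C/\sqrt r$.

**Separation.** Under the uniform law, $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge\sqrt{r/3}$. Hence

$$Q_+[f]-Q_-[f]=\frac{\mathbb E\sinh(\theta|X|)}{\cosh^r\theta}\ge\theta\sqrt{r/3}\;e^{-1/32}\ge\frac{\theta\sqrt r}2.\tag{14}$$

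In both models, $\mu(1,0\mid0)=1/2$ and $(1-q)\,\mu(1,1\mid0)=Q_\pm[(1-\pi_\pm)f]$. On $\{X>0\}$, we have $\pi_+\le1/2=\pi_-$. By (14), the two values of $\mathrm{IE}_1(0)$ differ by at least $\theta\sqrt r/4$.

**Part (a).** Take $\lambda=\log\frac{\Gamma+1}2\ge\frac12\log\Gamma$. The odds of both $\pi_\pm$ and $q$ lie in $[\Gamma^{-1},1]$, and $M(0)$ is independent of $A$. Hence Definition 1 holds. Put

$$B=\min\big\{r,\ 2\sqrt{r\log8n}\big\},\qquad\theta=\min\Big\{\frac1{4\sqrt r},\ \frac\lambda{2B}\Big\}.$$

Then $Q_\pm(|X|>B)\le1/(4n)$. This is immediate if $B=r$. Otherwise it follows from $|Q_\pm[X]|\le\sqrt r/4$ and Hoeffding's inequality.

By (13), the observed laws agree outside $\{A=1,|X|>B\}$. Their total variation distance is therefore at most $1/(8n)$, and that of $n$ samples is at most $1/8$. By Le Cam's two-point argument, every estimator has error at least $\theta\sqrt r/8$ with probability at least $7/16$ in one of the models. The claim follows from

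$$\theta\sqrt r=\min\Big\{\frac14,\ \frac\lambda2\max\Big(\frac1{\sqrt r},\frac1{2\sqrt{\log8n}}\Big)\Big\}.$$

**Part (b).** Take $\lambda=\infty$ and $\theta=\varepsilon/\sqrt r$. The observed laws coincide by (13), and the effects differ by at least $\varepsilon/4$. The latent propensity of group $0$ is the constant $1-q\ge1/2$, so it does not contribute to $\tau(L)$ for $L\ge1$. Since $Q_+[2\theta X]\le1/8$, symmetry and Hoeffding's inequality give

$$\tau(L)=Q_+(2\theta X>L-\log2)\le\exp\Big(-\frac{(L-\log2-1/8)^2}{8\varepsilon^2}\Big)\le\exp\Big(-\frac{L^2}{250\varepsilon^2}\Big).$$

**Part (c).** Take $\theta=1/(4\sqrt r)$ and $G_w=wQ_++(1-w)Q_-$. Under $G_w$, the mediators are independent given the mixture bit. Let $A$ be a fair coin. In the first model, $P_0=P_1=R_0=R_1=G_{1/2}$. In the second, change only $R_1$, to $G_w$ with $w=1-1/(2\Gamma)$.

Then $G_w/G_{1/2}\in[\Gamma^{-1},2-\Gamma^{-1}]\subseteq[\Gamma^{-1},\Gamma]$, and all interventional laws are mixtures of $Q_+$ and $Q_-$. By (14), $\mathrm{IE}_1(0)$ changes by at least $(w-\frac12)/8=(1-\Gamma^{-1})/16$.

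Under $G_{1/2}$, revealing $t$ mediators moves the posterior probability of the mixture bit by at most $\theta t/2$. Together with the leverage bound under $Q_\pm$, this gives $\mathrm{Lev}(f)\le C/\sqrt r$ in the first model. ∎
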